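# A Short Proof of the Large Deviation Principle for Interacting Particle Systems, with Applications to Non Linear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Moral and Guionnet proved large deviation principles for particle systems in which each generation is sampled independently from a law determined by the empirical measure of the preceding one. We give a short proof of their theorem on path space, for a finite time horizon and a Polish state space, assuming only that the sampling law is a weakly continuous function of the empirical measure. Finite partitions, chosen backwards in time, let us bound the probability of a small neighborhood above and below by probabilities for independent particles. The only large deviation result used is Sanov's theorem for a finite alphabet. The principles for the time marginals and for particle filters, with or without branching, follow as corollaries.

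*Keywords:* Large deviations, mean field interaction, relative entropy, particle filters.

*A.M.S. codes:* 60F10, 60K35, 60G35.

## 1 Introduction

### 1.1 Background and earlier work

The conditional laws arising in non linear filtering solve a recursion

$$\eta_k=\phi_k(\eta_{k-1}),\qquad k\ge 1, \tag{1}$$

on a space of probability measures. A particle filter approximates (1) by drawing $N$ points at each step. Del Moral and Guionnet [8] determined the exponential cost of its errors. Their main result, Theorem 1.1 of [8], is a large deviation principle (LDP) for the empirical measure of the trajectories. Its hypotheses are specified in their Theorems 2.1 and 2.2 and Corollary 2.3, and their Theorem 2.7 treats the time marginals.

Three methods are available for such results.

The first is a change of measure followed by Varadhan's lemma. It requires densities with respect to a reference law. It is immediate when the resulting functional is bounded and continuous. Otherwise [8] uses truncations and exponential moments. Later developments include Del Moral and Zajic [9] and Dawson and Del Moral [6].

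The second is an induction on time, used in [8] for the marginals. It needs separate proofs of exponential tightness, of the upper bound, and of the lower bound, the last by tilting and approximation of densities. The induction step also fits the theory of mixtures [3], [11], whose input is then a Sanov theorem for triangular arrays (see [2], [12]).

The third, used by Fischer [13] and Saldi [15], writes the particles as functions of independent noises and contracts Sanov's theorem for the noises. It needs no densities. It does need a noise representation with suitable continuity, which must be assumed or constructed, for instance from a Skorokhod theorem with parameter such as [4]. One then proves continuity of the solution map and identifies the contracted rate function. These two papers also let the move of a particle depend on its own position, which is outside the model of [8] and is not treated here.

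The proof below rests on one two-sided inequality, Lemma 2.2. It uses no tilting, truncation, coupling or exponential tightness estimate, and it does not assume Sanov's theorem on a general space.

Several ingredients are borrowed. Freezing the interaction near a given measure goes back at least to Dawson and Gärtner [7]. Reduction to finite partitions is a standard way to prove Sanov's theorem: see Groeneboom, Oosterhoff and Ruymgaart [14], Csiszár [5], and Baldasso, Oliveira, Pereira and Reis [1]. Eichelsbacher and Schmock [12] use couplings built on partitions for triangular arrays. The passage from local bounds to an LDP, and from there to a subspace, is textbook material [10, Section 4.1]. The steps we have not found elsewhere are the backward choice of partitions in Lemma 2.2 and the use of that lemma on a compactification in place of exponential tightness.

### 1.2 The model and the main result

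Let $E$ be a Polish space and $\Sigma_n=E^{n+1}$. We write $\mathbf M_1(X)$ for the Borel probability measures on $X$, with the weak topology. The relative entropy is $I(\mu|\pi)=\int\log\frac{d\mu}{d\pi}\,d\mu$ if $\mu\ll\pi$, and $+\infty$ otherwise. A rate function is *good* if its level sets are compact.

Fix $\eta_0\in\mathbf M_1(E)$ and maps $\phi_k:\mathbf M_1(E)\to\mathbf M_1(E)$. Our only hypothesis is

**(CW)** Each $\phi_k$ is continuous.

Put $\eta^N(z)=\frac1N\sum_i\delta_{z^i}$ for $z\in E^N$. The particle system is the Markov chain $\xi_k=(\xi_k^1,\dots,\xi_k^N)$ on $E^N$ with initial law $\eta_0^{\otimes N}$ and transitions

$$P(\xi_k\in\cdot\mid \xi_0,\dots,\xi_{k-1})=\phi_k\big(\eta^N(\xi_{k-1})\big)^{\otimes N}. \tag{2}$$

Let $Q_n^N$ be the law of

$$L_n^N=\frac1N\sum_{i=1}^N\delta_{(\xi_0^i,\dots,\xi_n^i)}.$$

For a measure $\mu$ with time marginals $\mu_0,\dots,\mu_n$, set

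$$\Phi_n(\mu)=\eta_0\otimes\phi_1(\mu_0)\otimes\dots\otimes\phi_n(\mu_{n-1}),\qquad I_n(\mu)=I(\mu\,|\,\Phi_n(\mu)). \tag{3}$$

**Theorem 1.1** *Assume (CW) and fix $n\ge0$.*

1. *The laws $Q_n^N$ satisfy the LDP on $\mathbf M_1(\Sigma_n)$ with good rate function $I_n$. That is, the sets $\{I_n\le c\}$ are compact, and for $G$ open and $C$ closed,*
$$\liminf_{N\to\infty}\frac1N\log Q_n^N(G)\ge-\inf_G I_n,\qquad \limsup_{N\to\infty}\frac1N\log Q_n^N(C)\le-\inf_C I_n .$$
2. *The unique zero of $I_n$ is $\eta_{[0,n]}=\eta_0\otimes\dots\otimes\eta_n$, and $L_n^N\to\eta_{[0,n]}$ almost surely, however the systems of different sizes are realized on one probability space.*

**Remark 1.2** This contains every form of the main theorem of [8]. Theorems 2.1 and 2.2 and Corollary 2.3 there assume that $\phi_k(\nu)$ has a positive density $p_k(\nu,\cdot)$ with respect to a fixed law, together with at least one of two conditions, (B) and (C0). Condition (C0) includes the continuity of $\nu\mapsto\log p_k(\nu,x)$ for each $x$. Condition (B) includes the continuity of $(\mu,\nu)\mapsto\int\log p_k(\nu,x)\,\mu(dx)$, which gives the same property on taking $\mu=\delta_x$. In either case Scheffé's lemma yields (CW).

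The idea of the proof is visible when $E$ is finite. By (2), a configuration of trajectories with empirical measure $\mu$ then has exactly the probability it would have for independent trajectories of law $\Phi_n(\mu)$. For general $E$ we record only the cell of a partition in which each particle lies. The comparison survives approximately if the partition at time $k-1$ is fine enough to nearly determine the probabilities of the cells at time $k$. This is why the partitions are chosen backwards.

Section 2.1 proves Theorem 1.1, and Section 2.2 deduces the LDP for the time marginals. Section 3 applies these results to filtering.

## 2 Large Deviations for the Particle System

### 2.1 LDP on Path Space

We begin with some standard facts. Let $X$ be a compact metric space of diameter at most $1$. Then $\mathbf M_1(X)$ is compact and is metrized by

$$W(\mu,\nu)=\sup\{|\mu f-\nu f| : f:X\to[0,1]\ \text{ 1-Lipschitz}\}.$$

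The relative entropy is jointly lower semicontinuous, by the formula [10, Lemma 6.2.13], valid on any Polish space,

$$I(\mu|\pi)=\sup_{f\in\mathcal C_b(X)}\{\mu f-\log\pi e^f\}. \tag{4}$$

A *partition* will mean a finite partition into nonempty Borel sets, called cells. Given $r>0$ and a finite measure $\sigma$, there is a partition whose cells have diameter at most $r$ and $\sigma$-null boundary. To obtain one, cover $X$ by finitely many small balls with $\sigma$-null boundary and take the atoms of the algebra they generate. Recall that $\nu\mapsto\nu(A)$ is continuous at $\mu$ whenever $\mu(\partial A)=0$.

For a partition $\mathcal A$, put $|\mu-\nu|_{\mathcal A}=\sum_{A\in\mathcal A}|\mu(A)-\nu(A)|$. If the cells have diameter at most $r$, replacing $f$ on each cell by one of its values there gives

$$W(\mu,\nu)\le 2r+|\mu-\nu|_{\mathcal A}. \tag{5}$$

Let $R_\pi^N$ denote the law of the empirical measure of $N$ independent points of law $\pi$. Sanov's theorem for a law $p$ on a finite set [10, Theorem 2.1.10], an elementary multinomial estimate, states that for every set $T$ of probability vectors, with interior $T^\circ$,

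$$-\inf_{T^\circ}I(\cdot|p)\le\liminf_{N}\frac1N\log R_p^N(T)\le\limsup_{N}\frac1N\log R_p^N(T)\le-\inf_T I(\cdot|p).$$

We use it in the following well known form (compare [1], [5]).

**Lemma 2.1** *Let $\mu,\pi\in\mathbf M_1(X)$, let $\mathcal A$ be a partition, and let $U=\{\nu:|\nu-\mu|_{\mathcal A}\le r\}$ with $r>0$. Then*

$$-I(\mu|\pi)\le\liminf_{N}\frac1N\log R_\pi^N(U)\le\limsup_{N}\frac1N\log R_\pi^N(U)\le-\inf_U I(\cdot|\pi).$$

**Proof:** Apply the finite theorem to the cells containing the sample points. Here $p=(\pi(A))_A$, and $T$ is the closed $\ell^1$ ball of radius $r$ around $q=(\mu(A))_A$. The lower bound follows because $I(q|p)\le I(\mu|\pi)$ by Jensen's inequality. The upper bound follows because each $t\in T$ with $I(t|p)<\infty$ gives a measure $\nu=\sum_{A:\,t_A>0}t_A\,\pi(\cdot\,|A)$ in $U$ with $I(\nu|\pi)=I(t|p)$. ∎

We now return to the particles. Being Polish, $E$ is homeomorphic to a Borel subset of the Hilbert cube. So we may regard $E$ as a Borel subspace of a compact metric space $S$ of diameter at most $1$. Give $S^{n+1}$ the maximum metric and put $\mathcal M_n=\mathbf M_1(S^{n+1})$. We identify $\mathbf M_1(\Sigma_n)$ with the measures in $\mathcal M_n$ carried by $\Sigma_n$. By the portmanteau theorem, its weak topology is the induced one.

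The maps $\phi_k$ are not extended to $\mathbf M_1(S)$. Call $\mu\in\mathcal M_n$ *admissible* if $\mu_k(E)=1$ for all $k<n$, so that $\Phi_n(\mu)$ is defined. Nothing is required of the last marginal $\mu_n$.

**Lemma 2.2** *Assume (CW). Let $\mu\in\mathcal M_n$ be admissible, $\pi=\Phi_n(\mu)$ and $\epsilon>0$. There are a neighborhood $U$ of $\mu$, of the form considered in Lemma 2.1, and a measure $\pi'\in\mathcal M_n$ such that*

$$\sup_{\nu\in U}W(\nu,\mu)\le3\epsilon,\qquad W(\pi',\pi)\le n\epsilon,$$

*and, for every $N\ge1$,*

$$e^{-n\epsilon N}R_\pi^N(U)\ \le\ Q_n^N(U)\ \le\ e^{n\epsilon N}R_{\pi'}^N(U). \tag{6}$$

**Proof:** *Choice of the partitions.* Set $r_n=\epsilon$ and proceed for $k=n,n-1,\dots,0$. Given $r_k$, choose a partition $\mathcal A_k$ of $S$ whose cells have diameter at most $r_k$ and $(\mu_k+\pi_k)$-null boundary. If $k\ge1$, take any probability measure $\lambda_k$ charging every cell and put

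$$\pi_k'=e^{-\epsilon}\pi_k+(1-e^{-\epsilon})\lambda_k .$$

Then choose $r_{k-1}\in(0,r_k]$ so small that every $\nu\in\mathbf M_1(E)$ with $W(\nu,\mu_{k-1})\le3r_{k-1}$ satisfies

$$e^{-\epsilon}\pi_k(A)\le\phi_k(\nu)(A)\le e^{\epsilon}\pi_k'(A)\qquad\text{for all }A\in\mathcal A_k. \tag{7}$$

This is possible because, by (CW), the middle term tends to $\pi_k(A)$ as $\nu\to\mu_{k-1}$. The right side is strictly larger than this limit, and the left side is either strictly smaller or zero.

Let $\mathcal A$ be the product of the partitions $\mathcal A_0,\dots,\mathcal A_n$, and put

$$U=\{\nu\in\mathcal M_n:|\nu-\mu|_{\mathcal A}\le r_0\},\qquad \pi'=\eta_0\otimes\pi_1'\otimes\dots\otimes\pi_n'.$$

The cells of $\mathcal A$ have $\mu$-null boundary, so $U$ is a neighborhood of $\mu$. It lies within distance $3\epsilon$ of $\mu$ by (5). Since $\pi'\ge e^{-n\epsilon}\pi$, we also have $W(\pi',\pi)\le1-e^{-n\epsilon}\le n\epsilon$.

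*Comparison.* Whether $L_n^N\in U$ depends only on the cells occupied by the particles. This event is therefore the disjoint union of the events

$$D_0\cap\dots\cap D_n,\qquad D_k=\{\xi_k^i\in A_k^i\ \text{ for }1\le i\le N\},$$

over those arrays of cells $A_k^i\in\mathcal A_k$ whose frequencies $t_A=\frac1N\#\{i:A_0^i\times\dots\times A_n^i=A\}$ satisfy $\sum_{A\in\mathcal A}|t_A-\mu(A)|\le r_0$.

Fix such an array and $1\le k\le n$. Taking a marginal does not increase $\ell^1$ distance, so on the event $D_{k-1}$ alone we have

$$|\eta^N(\xi_{k-1})-\mu_{k-1}|_{\mathcal A_{k-1}}\le r_0\le r_{k-1}.$$

By (5), the bounds (7) then apply to $\nu=\eta^N(\xi_{k-1})$. Hence (2) gives, on $D_{k-1}$,

$$e^{-\epsilon N}\prod_{i=1}^N\pi_k(A_k^i)\ \le\ P(D_k\mid\xi_0,\dots,\xi_{k-1})\ \le\ e^{\epsilon N}\prod_{i=1}^N\pi_k'(A_k^i).$$

As $P(D_0)=\prod_i\eta_0(A_0^i)$, successive conditioning yields

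$$e^{-n\epsilon N}\prod_{i=1}^N\pi(A_0^i\times\dots\times A_n^i)\le P(D_0\cap\dots\cap D_n)\le e^{n\epsilon N}\prod_{i=1}^N\pi'(A_0^i\times\dots\times A_n^i).$$

Summing over the arrays proves (6). ∎

**Proof of Theorem 1.1:** Set $I_n=+\infty$ on $\mathcal M_n\setminus\mathbf M_1(\Sigma_n)$. Since $\Phi_n(\mu)$ is carried by $\Sigma_n$, the formula $I_n(\mu)=I(\mu|\Phi_n(\mu))$ holds for every admissible $\mu$.

It suffices to prove the LDP on the compact space $\mathcal M_n$. Indeed, the level sets of $I_n$ lie in $\mathbf M_1(\Sigma_n)$, and intersecting a set with $\mathbf M_1(\Sigma_n)$ changes neither its probability nor the infimum of $I_n$ on it.

*Lower bound.* Let $G$ be open and let $\mu\in G$ satisfy $I_n(\mu)<\infty$. Then $\mu$ is admissible, and for small $\epsilon$ the set $U$ of Lemma 2.2 lies in $G$. By (6) and Lemma 2.1,

$$\liminf_N\frac1N\log Q_n^N(G)\ge-I_n(\mu)-n\epsilon .$$

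Let $\epsilon\to0$ and optimize over $\mu$.

*Upper bound.* We claim that for every $\mu\in\mathcal M_n$ and every real $c<I_n(\mu)$, some open set $O\ni\mu$ satisfies

$$\limsup_N\frac1N\log Q_n^N(O)<-c. \tag{8}$$

If $\mu$ is admissible, (6) and Lemma 2.1 give

$$\limsup_N\frac1N\log Q_n^N(U)\le n\epsilon-\inf_{\nu\in U}I(\nu|\pi').$$

As $\epsilon\to0$, the set $U$ shrinks to $\mu$ and $\pi'$ tends to $\Phi_n(\mu)$. By joint lower semicontinuity, the right side is less than $-c$ for small $\epsilon$. Take for $O$ the interior of $U$.

If $\mu$ is not admissible, let $k$ be the first time at which $\mu_k(E)<1$. The projection of $\mu$ on the coordinates $0,\dots,k$ is admissible in $\mathcal M_k$, and $I_k$ is infinite there. The case just proved, at horizon $k$, gives an open neighborhood of this projection satisfying (8) for $Q_k^N$. Its preimage in $\mathcal M_n$ is the required $O$, because $L_n^N$ projects to $L_k^N$. This proves the claim.

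Now let $C\subset\mathcal M_n$ be closed and $c<\inf_C I_n$. By compactness, finitely many sets satisfying (8) cover $C$. Thus $\limsup_N\frac1N\log Q_n^N(C)\le-c$, and we let $c\uparrow\inf_C I_n$.

*Level sets.* If $I_n(\mu)>c$, then (8) and the lower bound force $\inf_O I_n>c$. So $\{I_n\le c\}$ is closed in $\mathcal M_n$, hence compact.

*Minimizer and convergence.* We have $I_n(\mu)=0$ if and only if $\mu=\Phi_n(\mu)$. This says that $\mu$ is a product measure with $\mu_0=\eta_0$ and $\mu_k=\phi_k(\mu_{k-1})$, that is, $\mu=\eta_{[0,n]}$. Since $I_n$ is good, its infimum outside any open neighborhood $G$ of $\eta_{[0,n]}$ is positive. The upper bound gives $\sum_N P(L_n^N\notin G)<\infty$. The Borel–Cantelli lemma, applied to a countable base of neighborhoods, completes the proof. ∎

**Remark 2.3** The explicit estimate of [8] follows by the argument given there. Let $d(\mu,\nu)=\sum_{m\ge1}2^{-(m+1)}|\mu f_m-\nu f_m|$, where the $f_m$ are continuous and bounded by $1$. Pinsker's inequality $|\mu f_m-\nu f_m|^2\le2I(\mu|\nu)$ shows that $I_n\ge2\epsilon^2$ on the closed set $\{\mu:d(\mu,\Phi_n(\mu))\ge\epsilon\}$. In particular, for each $\epsilon>0$ and all large $N$,

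$$P\big(d(L_n^N,\Phi_n(L_n^N))>\epsilon\big)\le e^{-N\epsilon^2/4}.$$

### 2.2 LDP for the Density Profiles

We recall the contraction principle [10, Theorem 4.2.1]. A continuous map $F$ between Hausdorff spaces carries an LDP with good rate function $J$ to an LDP with good rate function $y\mapsto\inf\{J(x):F(x)=y\}$. It gives Theorem 2.7 of [8], without the tightness hypothesis (ET) made there.

**Corollary 2.4** *Under (CW), for each $n\ge0$ the laws of $\eta^N(\xi_n)$ satisfy the LDP on $\mathbf M_1(E)$ with the good rate function defined by*

$$H_0(\mu)=I(\mu|\eta_0),\qquad H_n(\mu)=\inf_{\nu\in\mathbf M_1(E)}\big\{H_{n-1}(\nu)+I(\mu|\phi_n(\nu))\big\}. \tag{9}$$

*The unique zero of $H_n$ is $\eta_n$.*

**Proof:** Taking $f(x)=\sum_kf_k(x_k)$ in (4) shows that $I(\mu|\pi_0\otimes\dots\otimes\pi_n)\ge\sum_kI(\mu_k|\pi_k)$. Equality holds when $\mu$ is a product measure. The minimum of $I_n$ over measures with given marginals $\mu_0,\dots,\mu_n$ is therefore

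$$I(\mu_0|\eta_0)+\sum_{k=1}^nI(\mu_k|\phi_k(\mu_{k-1})).$$

Contracting Theorem 1.1 by $\mu\mapsto\mu_n$ gives (9). The infimum in the contraction is attained when finite, so the only zero of $H_n$ is the last marginal of $\eta_{[0,n]}$. ∎

## 3 Applications to Filtering

### 3.1 Interacting Particle Filters

Let the signal $X_k$ be a Markov chain on $E$ with initial law $\eta_0$ and kernels $K_k$. The observations are $Y_k=h_k(X_k)+V_k$, where the $V_k$ have densities $g_k$ on $\mathbb R^d$ and are independent of each other and of the signal. We use the basic hypothesis of [8]:

**(H0)** The $K_k$ are Feller, the $h_k$ are bounded and continuous, and the $g_k$ are positive and continuous.

Fix an observation record $y$ and put $G_k(x)=g_k(y_k-h_k(x))$. The law $\eta_k$ of $X_k$ given the observations before time $k$ solves (1) with

$$\phi_k(\nu)=\psi_{k-1}(\nu)K_k,\qquad \psi_k(\nu)f=\frac{\nu(G_kf)}{\nu(G_k)}.$$

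**Proposition 3.1** *Under (H0), the conclusions of Theorem 1.1 and Corollary 2.4 hold for every observation record.*

**Proof:** For $f\in\mathcal C_b(E)$, the functions $G_{k-1}$ and $G_{k-1}K_kf$ are bounded and continuous, and $\nu(G_{k-1})>0$. Hence $\nu\mapsto\phi_k(\nu)f$ is continuous, which is (CW). ∎

Thus the density and moment hypothesis (H1) of [8, Proposition 3.3] can be dropped. For instance, the LDP on path space holds for the signal with state dependent variance in Example 4 of [8], where (H1) fails.

### 3.2 Particle Filters with Branching

In the branching scheme of [8, Section 3.5], one starts with $Nm$ independent particles of law $\eta_0$, where $m$ is fixed. At step $k$, one selects $N$ parents independently, with weights proportional to $G_{k-1}$. A parent at $x$ then has $m$ independent children of law $K_k(x,\cdot)$.

**Proposition 3.2** *Assume (H0) and fix $m\ge1$, $n\ge0$ and an observation record. As $N\to\infty$, the empirical measure of the $Nm$ particles at time $n$ satisfies the LDP at speed $N$. Its good rate function is given by $H_0^m=mI(\cdot|\eta_0)$ and*

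$$H_n^m(\mu)=\inf_\nu\Big\{H_{n-1}^m(\nu)+\sup_{V\in\mathcal C_b(E)}\Big[\mu V-\log\psi_{n-1}(\nu)\big((K_ne^{V/m})^m\big)\Big]\Big\}. \tag{10}$$

*Moreover $H_n\le H_n^m\le mH_n$.*

**Proof:** Regard each family of $m$ children as one particle in $E^m$. For $\rho\in\mathbf M_1(E^m)$, let $\bar\rho$ be the average of its $m$ marginals. The $N$ families form a system of type (2), with initial law $\eta_0^{\otimes m}$ and maps $\rho\mapsto\Gamma_k(\bar\rho)$, where

$$\Gamma_k(\nu)=\int K_k(x,\cdot)^{\otimes m}\,\psi_{k-1}(\nu)(dx).$$

These maps are continuous, because $x\mapsto K_k(x,\cdot)^{\otimes m}$ is. Apply Corollary 2.4 and contract by $\rho\mapsto\bar\rho$. This gives the LDP with the supremum in (10) replaced by $\inf\{I(\rho|\Gamma_n(\nu)):\bar\rho=\mu\}$.

As a function of $\mu$, this infimum is convex and has compact level sets. Its Legendre transform at $V$ is

$$\sup_\rho\{\bar\rho V-I(\rho|\Gamma_n(\nu))\}=\log\int e^{\frac1m\sum_jV(x_j)}\,\Gamma_n(\nu)(dx)=\log\psi_{n-1}(\nu)\big((K_ne^{V/m})^m\big).$$

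A proper convex lower semicontinuous function equals its double Legendre transform [10, Lemma 4.5.8], and (10) follows. The same computation with $\eta_0^{\otimes m}$ gives $H_0^m$.

Finally, Jensen's inequality gives

$$\big(\phi_n(\nu)e^{V/m}\big)^m\le\psi_{n-1}(\nu)\big((K_ne^{V/m})^m\big)\le\phi_n(\nu)e^V .$$

By (4), the supremum in (10) lies between $I(\mu|\phi_n(\nu))$ and $mI(\mu|\phi_n(\nu))$. The last assertion follows by induction. ∎

**Remark 3.3** Formulas (9) and (10) agree with Theorem 2.7 of [8] and with the last display in the proof of Theorem 3.7 there. The statements of Proposition 3.2 and Theorem 3.7 of [8] place the supremum over $V$ outside the infimum. That order always gives a convex function of $\mu$, whereas under (H0) the rate function need not be convex.

For example, take $E=\{0,1\}$, $\eta_0$ uniform, $K_1$ the identity and $G_0(1)/G_0(0)=a$. The choices $\nu=\delta_0$ and $\nu=\eta_0$ in (9) give $H_1(\delta_0)\le\log2$ and $H_1(\delta_1)\le\log(1+1/a)$. As $a\to\infty$, keeping $I(\eta_0|\psi_0(\nu))$ bounded forces $\nu\to\delta_0$, so $\liminf_a H_1(\eta_0)\ge\log2$. Since $\eta_0=\frac12(\delta_0+\delta_1)$, the function $H_1$ is not convex for large $a$.
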